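\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Inull}{\mathcal{I}_0}
\newcommand{\Inc}{\mathcal{I}_{\mathrm{nc}}}
\newcommand{\Vnc}{V_{\mathrm{nc}}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{False Discovery Rate Control Using Negative Controls\\ under Ordinary and Average Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

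\begin{abstract}
Negative controls supply a null distribution when no trustworthy model is available. Gao and Zhao showed that ranking test statistics among negative controls leads to false discovery rate (FDR) control in two situations: nulls and controls have the same distribution, or all statistics are independent and satisfy a strengthened, uniform version of stochastic dominance. We weaken these assumptions in two steps. First, ordinary stochastic dominance suffices for the uncorrected Benjamini--Hochberg procedure, under a dependence condition that contains all of theirs. For exchangeable copulas it also suffices for their adaptive procedure, which can be run with a smaller offset. Second, we assume only that dominance holds on average, and we let the controls be locally dependent. For $n$ hypotheses and $m$ controls, the FDR is controlled in finite samples if each critical value $u=qk/n$ is lowered by $\sqrt{8su/3}$. Here $s=1/n+1/m$ under independence, and $s=2b(1/n+1/m)$ under association with dependence neighbourhoods of size $b$. Without association, a correction of $4\sqrt{su\log(en/k)}$ suffices. Matching lower bounds show that both corrections have the right order for step-up procedures.
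\end{abstract}

\section{Introduction}\label{sec:intro}

High-throughput experiments often measure many units on which the treatment should have no effect. These internal negative controls go through the same experimental pipeline as the units of interest, so they can replace a theoretical null distribution that may be wrong. Gao and Zhao \cite{GZ} use the rank of a test statistic among the negative controls (RANC) as its p-value. The same quantity is known as a conformal p-value \cite{Bates}.

Gao and Zhao justify the Benjamini--Hochberg (BH) procedure \cite{BH} for these p-values by two theorems. Their Theorem 3.1 proves positive regression dependence on the true nulls (PRDS). It allows certain kinds of dependence, but all nulls and controls must have one distribution. Their Theorem 4.1 allows different distributions. In exchange it requires mutual independence, uniform stochastic dominance of every null over every control, and an offset of $2$ in place of $1$ in the p-value. In this paper we remove these three requirements. We then determine, up to constants, how much the BH procedure must be corrected when the controls represent the nulls only as a group.

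\subsection{Motivating example}\label{sec:example}

The proteomic study analysed in \cite{GZ} compares $n=740$ membrane proteins with $m=2067$ control proteins. Consider the working model $T_l=\mu_l+\omega_l\varepsilon_l$ for the statistic of protein $l$, where small values are evidence against the null. Three departures from an i.i.d.\ null are plausible.

First, some controls may be wrongly annotated and respond to the treatment, so that $\mu_j\le 0\le\mu_i$ for controls $j$ and nulls $i$. With equal scales $\omega_l$, each null is stochastically larger than each control. Uniform dominance asks in addition that the ratio of the two distribution functions be monotone. For Student-$t$ noise this fails for every nonzero shift, because the ratio tends to $1$ in both tails.

Second, the scales $\omega_l$ may differ between proteins. The individual distribution functions then cross, even if the nulls and the controls contain the same mix of scales. Only their averages are comparable.

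Third, proteins in one complex or pathway may have dependent noise. The controls are then neither independent nor exchangeable.

\subsection{Overview of the results}

Our first two results address the first departure. Under ordinary stochastic dominance, the RANC p-values are positively regression dependent on certain unobserved, smaller p-values (Theorem~\ref{thm:prds}), and the BH procedure needs no correction (Corollary~\ref{cor:bh}). The adaptive procedure of \cite{GZ} is valid with offset $1$ under ordinary dominance and any exchangeable copula (Theorem~\ref{thm:adaptive}). Theorems 3.1 and 4.1 of \cite{GZ} are special cases of these results.

The remaining results address the other two departures. They assume only that, at each threshold, the expected fraction of hypotheses falsely rejected is at most the expected fraction of controls rejected. Individual p-values may now be invalid. Nevertheless, a square-root correction of the critical values gives FDR at most $q$ in finite samples (Theorems~\ref{thm:assoc} and~\ref{thm:arbitrary}). The correction is a vanishing fraction of the critical value when there are many discoveries, and its order cannot be improved (Theorem~\ref{thm:lower}). Table~\ref{tab:summary} gives a summary.

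\begin{table}[ht]
\centering
\caption{Critical values that control the FDR at level $q$. Here $u_k=qk/n$, and $s$ is given in Definition~\ref{def:local}.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Dominance & Dependence & $k$-th critical value & Result\\
\midrule
ordinary & PRDS or exchangeable copula & $u_k$ & Corollary~\ref{cor:bh}\\
average & local, associated & $u_k-\sqrt{8su_k/3}$ & Theorem~\ref{thm:assoc}\\
average & local, otherwise arbitrary & $u_k-4\sqrt{su_k\log(en/k)}$ & Theorem~\ref{thm:arbitrary}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature review}

For i.i.d.\ or exchangeable nulls and controls, FDR control is established in \cite{WBC,Bates,MR,Marandon,GZ}. Estimation of the null proportion in this setting is studied in \cite{WBC,Bates,Marandon,GR}. Conditioning on the unordered values of one null statistic and all the controls is a standard device in this literature, and we use it too.

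Several papers allow conservative p-values. Jin and Cand\`es \cite{JC} compare the observed conformal p-value with a smaller oracle p-value. For independent statistics and i.i.d.\ controls, this idea already handles ordinary dominance. Bashari, Sesia and Romano \cite{BSR} study the type I error when the reference sample is contaminated. The work closest to Section~\ref{sec:null} is that of Deng and Fu \cite{DF}, whose Theorem 6 says that positive dependence on smaller valid p-values is enough for the BH procedure. They apply it when $m'$ of the controls are exchangeable with the nulls and the others are contaminated, and obtain an FDR bound inflated by $(1+m)/(1+m')$. We verify their criterion when no two statistics need have the same distribution, and under dominance there is no inflation.

Average dominance is the two-sample counterpart of compound p-values, for which Armstrong \cite{Armstrong} proves asymptotic FDR control under weak dependence. For independent compound p-values, Barber and Samworth \cite{BS} show that the FDR of the BH procedure is at most $1.93q$ and can reach $7q/6$. Under PRDS they show that it can be inflated by a factor of order $\log n$. In that setting a bound on the average null distribution is known. Here it must be estimated from controls that are themselves heterogeneous and dependent. Lee, Barber, Samworth and Ren \cite{Lee} build compound p-values from negative controls and bound the resulting FDR inflation. They assume that each hypothesis is matched to controls with which it is exchangeable, whereas we use no matching.

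Finally, Theorem~\ref{thm:arbitrary} is related to confidence envelopes for the false discovery proportion \cite{KR,MBR}. Its proof combines linear boundaries over a geometric grid, a technique familiar from sequential analysis \cite{Howard}. We credit other tools where they are used.

\subsection{Outline and notation}

Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:null} and~\ref{sec:process} treat ordinary dominance, Section~\ref{sec:average} treats average dominance, and Section~\ref{sec:discussion} discusses limitations. Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:lower}.

The words increasing and decreasing are meant in the weak sense. We write $x^+=x\vee0$, and $F^{-1}(x)=\inf\{t:F(t)\ge x\}$ for a cumulative distribution function (CDF) $F$. A Borel set is increasing if its indicator is increasing in every coordinate.

\section{Setup and terminology}\label{sec:setup}

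The hypotheses under investigation are indexed by $\I=\{1,\dots,n\}$, the true nulls by $\Inull\subseteq\I$ with $n_0=|\Inull|$, and the negative controls by $\Inc=\{n+1,\dots,n+m\}$. The statistic $T_l$ is real valued with CDF $F_l$. Atoms and ties are allowed. Put
\[
V(t)=\sum_{i\in\Inull}\ind{T_i\le t},\qquad R(t)=\sum_{i\in\I}\ind{T_i\le t},\qquad \Vnc(t)=\sum_{j\in\Inc}\ind{T_j\le t}.
\]
The RANC p-values are
\[
p_i=\frac{1+\Vnc(T_i)}{1+m},\qquad i\in\I .
\]
Given critical values $0\le\alpha_1\le\dots\le\alpha_n$, the \emph{step-up procedure} finds $R=\max\{k:p_{(k)}\le\alpha_k\}$ and rejects the $R$ hypotheses with $p_i\le\alpha_R$. If no such $k$ exists, then $R=0$. With $V$ the number of rejected true nulls, $\FDP=V/(R\vee1)$ and $\FDR=\EE[\FDP]$. We fix $q\in(0,1)$ and write $u_k=qk/n$ for the critical values of the BH procedure.

We call a function of the data \emph{monotone} if it is increasing in each $T_i$, $i\in\I$, and decreasing in each $T_j$, $j\in\Inc$. Every $p_i$ is monotone, and so is $-R$.

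\begin{definition}
\emph{Ordinary dominance} holds if $F_i(t)\le F_j(t)$ for all $i\in\Inull$, $j\in\Inc$ and $t\in\RR$. \emph{Average dominance} holds if
\begin{equation}\label{eq:average}
\frac1n\sum_{i\in\Inull}F_i(t)\le\frac1m\sum_{j\in\Inc}F_j(t)\qquad\text{for all }t\in\RR .
\end{equation}
\end{definition}

The uniform dominance of \cite{GZ} requires every ratio $F_i/F_j$ to be increasing. It implies ordinary dominance, which implies average dominance.

\begin{definition}
\emph{Scores} are $U(0,1)$ variables $U_l$, $l\in\Inull\cup\Inc$, with $T_l=F_l^{-1}(U_l)$ almost surely. The statistics have an \emph{exchangeable copula} if scores can be chosen that are exchangeable conditionally on the non-null statistics.
\end{definition}

If $F_l$ is continuous, then $U_l=F_l(T_l)$. In general, scores are obtained by independent randomization within the atoms \cite{Ruschendorf}. Note that $T_l\le t$ if and only if $U_l\le F_l(t)$. Mutually independent statistics have an exchangeable copula, whatever their marginal distributions.

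\section{The empirical null perspective}\label{sec:null}

\subsection{Positive dependence on oracle p-values}

Under dominance the RANC p-values need not be PRDS, even for independent statistics \cite[Appendix B.1]{GZ}. We therefore condition on a different variable. For $i\in\Inull$, let $r_i$ be the rank of $U_i$ among $(U_l)_{l\in\{i\}\cup\Inc}$, with ties broken by independent i.i.d.\ uniform variables. Let $W_i$ be the sorted vector of these $m+1$ scores, and let $T_{-i}=(T_l)_{l\in\I\setminus\{i\}}$. We call $\tilde p_i=r_i/(m+1)$ the \emph{oracle p-value}. It appears only in the analysis.

\begin{theorem}\label{thm:prds}
Assume ordinary dominance, and suppose that there are scores such that, for every $i\in\Inull$:
\begin{enumerate}[label=(\alph*)]
\item $(U_l)_{l\in\{i\}\cup\Inc}$ is exchangeable;
\item the conditional law of $T_{-i}$ given $(U_l)_{l\in\{i\}\cup\Inc}$ has the form $Q_i(W_i,U_i;\cdot)$, where $Q_i(w,x;D)$ is increasing in $x$ for every $w$ and every increasing set $D$.
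\end{enumerate}
Then, for every $i\in\Inull$, we have $\tilde p_i\le p_i$, the variable $\tilde p_i$ is uniform on $\{1/(m+1),\dots,1\}$, and $\PP\{(p_l)_{l\in\I}\in D\mid\tilde p_i=x\}$ is increasing in $x$ for every increasing set $D$.
\end{theorem}

The proof fixes the sorted scores together with the order of the controls among themselves. Raising $r_i$ by one then lowers the score of a single control and leaves the other controls alone. This can only raise the p-values, whatever the marginal distribution of that control.

\begin{remark}\label{rem:cases}
Conditions (a) and (b) hold in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The controls are mutually independent and independent of $(T_i)_{i\in\I}$, and $(T_i)_{i\in\I}$ is PRDS on the nulls. The latter means that, for $i\in\Inull$, a version of the law of $T_{-i}$ given $T_i=t$ is stochastically increasing in $t$. Take $Q_i(w,x;\cdot)$ to be this law at $t=F_i^{-1}(x)$.
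\item The statistics have an exchangeable copula. The $m+1$ scores are then exchangeable given $T_{-i}$, so $Q_i$ can be taken not to depend on $x$.
\end{enumerate}
If the nulls and controls share one CDF and there are no ties, then $\tilde p_i=p_i$. The two cases then give the two parts of \cite[Theorem 3.1]{GZ}.
\end{remark}

\subsection{Multiple testing under ordinary dominance}

The conclusion of Theorem~\ref{thm:prds} implies the criterion of \cite[Theorem 6]{DF}, and it serves in place of PRDS in the argument of Benjamini and Yekutieli \cite{BY}.

\begin{corollary}\label{cor:bh}
Under the conditions of Theorem~\ref{thm:prds}, every step-up procedure with $\alpha_k\le u_k$ for all $k$ has $\FDR\le qn_0/n$. In particular, this holds for the BH procedure.
\end{corollary}

\begin{remark}
No weaker comparison between a null CDF $F$ and a control CDF $G$ can give this conclusion for all $m$ and $q$. Suppose that $G(t)<q<F(t)$ for some $t$. Take $n=n_0=1$ and independent statistics. As $m\to\infty$, the lower limit of $\PP(p_1\le q)$ is at least $F(t)>q$.
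\end{remark}

\section{The empirical process perspective}\label{sec:process}

We next consider the adaptive procedure of \cite{GZ}, which is modelled on \cite{STS}. Fix $\lambda\in\RR$ and an offset $a\ge1$, and let
\[
\hat\pi=\frac{n+1-R(\lambda)}{n}\cdot\frac{m+1}{m-\Vnc(\lambda)},\qquad
\widehat{\FDR}(t)=\hat\pi\cdot\frac{n\{a+\Vnc(t)\}}{(m+1)\{R(t)\vee1\}},
\]
with $\hat\pi=\infty$ if $\Vnc(\lambda)=m$. Let $\tau$ be the largest $T_i$, $i\in\I$, such that $T_i\le\lambda$ and $\widehat{\FDR}(T_i)\le q$. The procedure rejects the hypotheses with $T_i\le\tau$, and rejects nothing if no such $\tau$ exists.

\begin{theorem}\label{thm:adaptive}
Assume ordinary dominance and an exchangeable copula. Then, for every fixed $\lambda$ and every $a\ge1$, this procedure has $\FDR\le q$.
\end{theorem}

The proof bounds the contribution of a null hypothesis in terms of the configuration in which $r_i=1$. Ordinary dominance provides one number between all the $F_i(\lambda)$ and all the $F_j(\lambda)$. Cutting the scores at that number reduces the bound to a hypergeometric identity of the kind used in \cite{WBC}.

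\begin{remark}
Theorem 4.1 of \cite{GZ} concerns $a=2$, independent continuous statistics and uniform dominance. Its adaptive case is contained in Theorem~\ref{thm:adaptive}. Its non-adaptive case is Corollary~\ref{cor:bh} with $\alpha_k=\{u_k-1/(m+1)\}^+$. The choice $a=1$ rejects everything that $a=2$ rejects. Gao and Zhao ask whether their dominance condition can be accommodated in the exchangeable analysis of \cite{MR}. Our results show that FDR control holds under that dependence structure with ordinary dominance alone.
\end{remark}

\section{FDR control under average dominance}\label{sec:average}

\subsection{Associated statistics}

From now on, the only assumption on the marginal distributions is \eqref{eq:average}. We measure the range of dependence as follows.

\begin{definition}\label{def:local}
The statistics are \emph{locally dependent with scale $s$} in either of two cases:
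\begin{enumerate}[label=(\roman*)]
\item $(T_l)_{l\in\Inull\cup\Inc}$ are mutually independent, and $s=1/n+1/m$;
\item each of $\Inull$ and $\Inc$ can be split into $b$ classes, possibly empty, such that the statistics within any one class are mutually independent, and $s=2b(1/n+1/m)$.
\end{enumerate}
\end{definition}

Case (ii) includes independent clusters of size at most $b$, moving averages with window $b$, and dependency graphs of maximal degree less than $b$. The classes need not be known.

A random vector $X$ is \emph{associated} if $\mathrm{Cov}\{f(X),g(X)\}\ge0$ for all bounded increasing $f$ and $g$. Independent variables are associated. Association is preserved by increasing maps and by joining independent vectors \cite{EPW}. Gaussian vectors with nonnegative correlations are associated \cite{Pitt}.

\begin{theorem}\label{thm:assoc}
Assume that:
\begin{enumerate}[label=(\alph*)]
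\item average dominance holds;
\item the statistics are locally dependent with scale $s$;
\item the vector $\big((T_i)_{i\in\I},(-T_j)_{j\in\Inc}\big)$ is associated.
\end{enumerate}
Then the step-up procedure with critical values
\begin{equation}\label{eq:crit1}
\alpha_k=\Big(u_k-\sqrt{8su_k/3}\Big)^+
\end{equation}
has $\FDR\le q$.
\end{theorem}

Condition (c) holds, for example, if the statistics under investigation are associated, the controls are associated, and the two groups are independent.

The proof uses the variables
\begin{equation}\label{eq:S}
S_y=\sup_{t\in\RR}\Big\{\frac{V(t)}n-(1+y)\frac{\Vnc(t)}m\Big\}\ge0,\qquad y>0 .
\end{equation}
A comparison with Poisson processes gives $\EE S_y\le s(1+y)^2/(2y)$. Each $y$ yields an upper bound on the FDP, but the best $y$ depends on the data through $R$. We average over $y$ in such a way that the coefficient of each $S_y$ is a decreasing function of $R$. By association, that coefficient is negatively correlated with $S_y$, so $S_y$ may be replaced by its mean. This avoids a union bound over the possible values of $R$.

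\begin{remark}\label{rem:power}
We have $\alpha_k\ge(1-\epsilon)u_k$ as soon as $k\ge8ns/(3q\epsilon^2)$. Hence, whenever the BH procedure at level $(1-\epsilon)q$ makes at least this many rejections, \eqref{eq:crit1} makes all of them. Under independence $ns=1+n/m$, so the required number of discoveries stays bounded when $m$ is proportional to $n$. At moderate sizes the cost is noticeable. With $n=740$, $m=2067$, $q=0.2$ and independence, $\alpha_{200}\approx0.70\,u_{200}$.
\end{remark}

\begin{remark}
All our FDR bounds remain true if their assumptions hold conditionally on some random element, such as a batch effect shared by all units. By conditioning on the non-null statistics, we may also let them have any joint law when they are independent of the rest.
\end{remark}

\subsection{Arbitrary local dependence}

Association can be dropped at the price of a logarithmic factor.

\begin{theorem}\label{thm:arbitrary}
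Under conditions (a) and (b) of Theorem~\ref{thm:assoc}, the step-up procedure with critical values
\begin{equation}\label{eq:crit2}
\alpha_k=\Big(u_k-4\sqrt{su_k\log(en/k)}\Big)^+
\end{equation}
has $\FDR\le q$.
\end{theorem}

This theorem assumes nothing about the non-null statistics, which may even be functions of the nulls and the controls. In case (ii) of Definition~\ref{def:local}, it also assumes nothing about the dependence between the nulls and the controls.

\subsection{Optimality of the corrections}

In the next result, a procedure is given for fixed $n$ and $m$ and for a fixed case of Definition~\ref{def:local}, including the value of $b$. The constants do not depend on these choices.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There are $c,L>0$, depending only on $q$, with the following property. Suppose that a step-up procedure has $\FDR\le q$ under all distributions allowed in Theorem~\ref{thm:assoc}. Then, whenever $K\le n/4$ and $u_K\ge Ls$,
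\[
\max_{K\le k\le3K}(u_k-\alpha_k)\ge c\sqrt{su_K}.
\]
\item For every $C>0$ there are $c,L>0$, depending only on $q$ and $C$, with the following property. Suppose that a step-up procedure with $\alpha_n\ge q-C\sqrt s$ has $\FDR\le q$ under all distributions allowed in Theorem~\ref{thm:arbitrary}. Then, whenever $K\le n/L$ and $u_K\ge Ls\log(en/K)$,
\[
u_K-\alpha_K\ge c\sqrt{su_K\log(en/K)}.
\]
\end{enumerate}
\end{theorem}

Part (i) shows that \eqref{eq:crit1} has the right order jointly in $k$, $n$, $m$ and $b$. It also shows that no fixed offset in the RANC p-value, such as the offset $2$ of \cite{GZ}, gives FDR control under average dominance, even for independent statistics.

The condition on $\alpha_n$ in part (ii) excludes procedures that pay for small $k$ by a correction of larger order at $k=n$. Both \eqref{eq:crit1} and \eqref{eq:crit2} satisfy it with $C=4$. Thus the logarithm in \eqref{eq:crit2} cannot be replaced by a function of $n/k$ of smaller order, and association cannot be dropped from Theorem~\ref{thm:assoc}.

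\section{Discussion}\label{sec:discussion}

Our results separate two ways in which negative controls can be imperfect. If the controls err only by being stochastically too small, the usual procedures need no change under the dependence conditions of Sections~\ref{sec:null} and~\ref{sec:process}. If the controls match the nulls only on average, a step-up procedure must be corrected. The necessary correction is of the order of the standard deviation of $V(t)/n-\Vnc(t)/m$ at the rejection threshold, and a correction of this order also covers associated local dependence.

Several questions remain. We do not claim that the constants $\sqrt{8/3}$ and $4$ are best possible. Theorem~\ref{thm:lower} concerns step-up procedures with fixed critical values and does not restrict other procedures. The methods of Section~\ref{sec:average} need an upper bound on $b$ and do not estimate the null proportion.

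\appendix

\section{Technical proofs}\label{app:proofs}

\subsection{Results in Section~\ref{sec:null}}

\begin{proof}[Proof of Theorem~\ref{thm:prds}]
Fix $i\in\Inull$. Ordinary dominance gives $F_j^{-1}\le F_i^{-1}$ for $j\in\Inc$. If control $j$ precedes $i$ in the order of the scores, then
\[
T_j=F_j^{-1}(U_j)\le F_j^{-1}(U_i)\le F_i^{-1}(U_i)=T_i .
\]
Hence $r_i\le1+\Vnc(T_i)$, that is, $\tilde p_i\le p_i$.

Let $\rho=(\rho_1,\dots,\rho_m)$ list the controls in increasing order of their scores. By (a) and the random tie-breaking, the order of the $m+1$ indices in $\{i\}\cup\Inc$ is uniformly distributed and independent of $W_i$. This order corresponds bijectively to $(r_i,\rho)$. So $r_i$ is uniform on $\{1,\dots,m+1\}$ and independent of $(W_i,\rho)$.

Condition on $W_i=w=(w_1,\dots,w_{m+1})$ and on $\rho$. On $\{r_i=r\}$ we have
\begin{equation}\label{eq:slide}
T_i=F_i^{-1}(w_r),\qquad
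T_{\rho_k}=\begin{cases}F_{\rho_k}^{-1}(w_k),&k<r,\\ F_{\rho_k}^{-1}(w_{k+1}),&k\ge r.\end{cases}
\end{equation}
Thus $T_i$ is increasing in $r$ and every control statistic is decreasing in $r$. Let $\Psi(r,x)$ be the indicator that the p-value vector lies in $D$ when it is computed from \eqref{eq:slide} and $T_{-i}=x$. Since the p-values are monotone, $\Psi$ is increasing in $r$ and in $x$. By (b), for $r\le m$,
\[
\int\Psi(r,x)\,Q_i(w,w_r;dx)\le\int\Psi(r+1,x)\,Q_i(w,w_r;dx)\le\int\Psi(r+1,x)\,Q_i(w,w_{r+1};dx).
\]
The outer terms are the conditional probabilities of $\{(p_l)_{l\in\I}\in D\}$ given $(W_i,\rho)$ and $r_i=r$ or $r_i=r+1$, respectively. Integrating over $(W_i,\rho)$, which is independent of $r_i$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bh}]
We use the telescoping argument of \cite{BY,BR}. Fix $i\in\Inull$, and let $k_0$ be the least integer with $u_{k_0}\ge1/(m+1)$. For $k\ge k_0$, write $\PP_k$ for probability conditional on $\tilde p_i\le u_k$. The event $\{R\le k\}$ is increasing in the p-values, so Theorem~\ref{thm:prds} gives $\PP_k(R\ge k+1)\ge\PP_{k+1}(R\ge k+1)$. Rejection of hypothesis $i$ implies $\tilde p_i\le p_i\le u_R$, and $\PP(\tilde p_i\le u_k)\le u_k$. Therefore
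\[
\EE\Big[\frac{\ind{i\text{ rejected}}}{R\vee1}\Big]
\le\sum_{k=k_0}^n\frac{u_k}{k}\,\PP_k(R=k)
\le\frac qn\sum_{k=k_0}^n\big\{\PP_k(R\ge k)-\PP_{k+1}(R\ge k+1)\big\}\le\frac qn .
\]
Now sum over $i\in\Inull$.
\end{proof}

\subsection{Results in Section~\ref{sec:process}}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We may assume $n_0\ge1$. The procedure is the BH procedure applied to
\[
p_i'=\begin{cases}\hat\pi\,\{a+\Vnc(T_i)\}/(m+1),&T_i\le\lambda,\\ \infty,&T_i>\lambda.\end{cases}
\]
The estimator $\hat\pi$ is monotone. Hence so are all the $p_i'$, and so is $-R$, where $R$ is the number of rejections.

\textbf{Step 1.} Fix $i\in\Inull$ and condition on $\mathcal G=\sigma(W_i,\rho,T_{-i})$. The scores indexed by $\{i\}\cup\Inc$ are exchangeable given $T_{-i}$, so $r_i$ is uniform and independent of $\mathcal G$. By \eqref{eq:slide}, the data are now a function of the value $r$ of $r_i$. We indicate this by square brackets. Then $T_i[r]$ and $\hat\pi[r]$ are increasing in $r$, and $R[r]$ is decreasing.

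Suppose that hypothesis $i$ is rejected for some $r$, and let $r^*$ be the largest such value. Then $T_i[1]\le T_i[r^*]\le\lambda$. Using $\tilde p_i\le p_i$ and $a\ge1$,
\[
\hat\pi[1]\,\frac{r^*}{m+1}\le p_i'[r^*]\le\frac{qR[r^*]}n .
\]
Since $R[r]\ge R[r^*]$ for $r\le r^*$, it follows that
\[
\EE\Big[\frac{\ind{i\text{ rejected}}}{R\vee1}\,\Big|\,\mathcal G\Big]\le\frac{r^*}{(m+1)R[r^*]}\le\frac{q\,\ind{T_i[1]\le\lambda}}{n\hat\pi[1]} .
\]
The final bound also holds if $i$ is rejected for no $r$. It equals
\[
\frac{q(m+1)}n\,\EE\Big[\frac{\ind{r_i=1,\ T_i\le\lambda}}{\hat\pi}\,\Big|\,\mathcal G\Big].
\]
Summing over $i$ gives
\begin{equation}\label{eq:step1}
\FDR\le q\,\EE\Big[\frac{m-\Vnc(\lambda)}{n+1-R(\lambda)}\sum_{i\in\Inull}\ind{r_i=1,\ T_i\le\lambda}\Big].
\end{equation}

\textbf{Step 2.} Let $\gamma=\max_{i\in\Inull}F_i(\lambda)$, so that $\gamma\le F_j(\lambda)$ for all $j\in\Inc$. Let $A$ and $B$ be the numbers of null scores and of control scores that exceed $\gamma$. Then $n-R(\lambda)\ge A$ and $m-\Vnc(\lambda)\le B$. Moreover, $T_i\le\lambda$ implies $U_i\le\gamma$ for $i\in\Inull$.

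Given the set $\Gamma=\{l:U_l\le\gamma\}$, the scores indexed by $\Gamma$ are exchangeable. So each of the $n_0-A$ nulls in $\Gamma$ precedes all $m-B$ controls in $\Gamma$ with probability $1/(m-B+1)$. Thus \eqref{eq:step1} gives
\[
\FDR\le q\,\EE\Big[\frac{B}{A+1}\cdot\frac{n_0-A}{m-B+1}\Big].
\]
Given $A+B=d$, the variable $A$ is hypergeometric. With sums over the possible values $k$ of $A$, the conditional expectation is
\[
\sum_k\frac{\binom{n_0}{k}\binom{m}{d-k}}{\binom{n_0+m}{d}}\cdot\frac{n_0-k}{k+1}\cdot\frac{d-k}{m-d+k+1}
=\sum_k\frac{\binom{n_0}{k+1}\binom{m}{d-k-1}}{\binom{n_0+m}{d}}\le1
\]
by Vandermonde's identity.
\end{proof}

\subsection{Results in Section~\ref{sec:average}}

Throughout, $\varphi:\RR\to[0,\infty)$ is an arbitrary increasing convex function, and $\Pi,\Pi',\Pi_1,\Pi_2,\dots$ are independent unit-rate Poisson processes. The first lemma is in the spirit of the comparison inequalities in \cite{Bretagnolle,Shao}. We give a direct proof.

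\begin{lemma}\label{lem:poisson}
Let $X_1,\dots,X_d$ be independent with CDFs $G_1,\dots,G_d$. Let $c_1,\dots,c_d\in\RR$, and let $g:\RR\to\RR$ be bounded and right-continuous. Then
\[
\EE\,\varphi\Big(\sup_t\Big\{g(t)+\sum_lc_l\ind{X_l\le t}\Big\}\Big)\le\EE\,\varphi\Big(\sup_t\Big\{g(t)+\sum_lc_l\Pi_l(G_l(t))\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Replace the summands one at a time, conditioning on the others and absorbing them into $g$. This reduces the claim to $d=1$, and we drop the index.

For the counting function $A(t)$ of a finite multiset of real numbers, put $f(A)=\sup_t\{g(t)+cA(t)\}$. We claim that any two such functions satisfy
\begin{equation}\label{eq:super}
f(A)+f(B)\le f(A+B)+f(0).
\end{equation}
Take any $t_1,t_2$. Let $t$ be the larger of them if $c\ge0$ and the smaller if $c<0$, and let $t'$ be the other one. Then $cA(t_1)\le cA(t)$ and $cB(t_2)\le cB(t)$, so
\[
g(t_1)+cA(t_1)+g(t_2)+cB(t_2)\le g(t)+c\{A(t)+B(t)\}+g(t')\le f(A+B)+f(0).
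\]
This proves \eqref{eq:super}.

The numbers $d_A=f(A)-f(0)$ and $d_B=f(B)-f(0)$ are both nonnegative or both nonpositive. By \eqref{eq:super} and the monotonicity and convexity of $\varphi$,
\[
\varphi(f(A+B))\ge\varphi(f(0)+d_A+d_B)\ge\varphi(f(A))+\varphi(f(B))-\varphi(f(0)).
\]
So $\psi(A)=\varphi(f(A))-\varphi(f(0))$ is superadditive, with $\psi(0)=0$. The process $\Pi(G(\cdot))$ has the law of the counting function of $N$ independent copies of $X$, where $N$ is an independent Poisson variable with mean $1$. Hence
\[
\EE\,\psi(\Pi(G(\cdot)))\ge\EE N\cdot\EE\,\psi(\ind{X\le\cdot})=\EE\,\psi(\ind{X\le\cdot}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:S}
Assume conditions (a) and (b) of Theorem~\ref{thm:assoc}. Let $\xi$ be a standard exponential variable and put $\mu(y)=s(1+y)^2/(2y)$. Then $\EE\varphi(S_y)\le\EE\varphi(\mu(y)\xi)$ for every $y>0$. In particular,
\[
\EE(S_y-z)^+\le\mu(y)\,e^{-z/\mu(y)}\qquad\text{for all }z\ge0 .
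\]
\end{lemma}

\begin{proof}
We use the classical Lundberg bound. If $Y$ is a L\'evy process with $\EE e^{\theta Y(1)}\le1$ for some $\theta>0$, then $e^{\theta Y}$ is a supermartingale. By the maximal inequality, $\sup_{v\ge0}Y(v)$ is then stochastically smaller than $\xi/\theta$. We also use, for $0\le x\le2y/(1+y)$,
\begin{equation}\label{eq:exp}
e^x-1\le x+\tfrac12(1+y)^2x^2,\qquad e^{-(1+y)x}-1\le-(1+y)x+\tfrac12(1+y)^2x^2 .
\end{equation}
The first inequality follows from $e^x-1\le x+(x^2/2)/(1-x/2)$ and $1/(1-x/2)\le1+y$.

\textbf{Case (i).} Apply Lemma~\ref{lem:poisson} to all nulls and controls. By superposition, this replaces $V(t)$ by $\Pi(\sum_{i\in\Inull}F_i(t))$ and $\Vnc(t)$ by $\Pi'(mv)$, where $v=m^{-1}\sum_{j\in\Inc}F_j(t)$. By \eqref{eq:average}, the former is at most $\Pi(nv)$. Therefore $\EE\varphi(S_y)\le\EE\varphi(\sup_vY(v))$, where
\[
Y(v)=\Pi(nv)/n-(1+y)\Pi'(mv)/m .
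\]
Take $\theta=1/\mu(y)$. Both $\theta/n$ and $\theta/m$ are at most $2y/(1+y)$, so \eqref{eq:exp} gives
\[
\log\EE e^{\theta Y(1)}=n(e^{\theta/n}-1)+m(e^{-(1+y)\theta/m}-1)\le-y\theta+\tfrac12s(1+y)^2\theta^2=0 .
\]
The Lundberg bound finishes this case.

\textbf{Case (ii).} We combine the classes by convexity, as in \cite{Hoeffding,Janson}. For a class $J$, let $N_J(t)=\sum_{l\in J}\ind{T_l\le t}$ and $\Lambda_J(t)=\EE N_J(t)$. Define
\[
Z_J=\begin{cases}\sup_t\{N_J(t)-(1+y/2)\Lambda_J(t)\}&\text{for a class of nulls},\\ \sup_t\{(1+y/2)\Lambda_J(t)-(1+y)N_J(t)\}&\text{for a class of controls}.\end{cases}
\]
Let $w_J=1/n$ for a class of nulls and $w_J=1/m$ for a class of controls. Then $\sum_Jw_J=s/2$, and \eqref{eq:average} gives $S_y\le\sum_Jw_JZ_J$.

Take $\theta=y/(1+y)^2$. By \eqref{eq:exp}, both $\Pi(v)-(1+y/2)v$ and $(1+y/2)v-(1+y)\Pi(v)$ are L\'evy processes $Y$ with
\[
\log\EE e^{\theta Y(1)}\le-\tfrac12y\theta+\tfrac12(1+y)^2\theta^2=0 .
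\]
Apply Jensen's inequality, then Lemma~\ref{lem:poisson} within each class, and then the Lundberg bound:
\[
\EE\varphi(S_y)\le\sum_J\frac{2w_J}{s}\,\EE\varphi\Big(\frac s2Z_J\Big)\le\EE\varphi\Big(\frac{s\xi}{2\theta}\Big)=\EE\varphi(\mu(y)\xi).\qedhere
\]
\end{proof}

For any step-up procedure, on the event $\{R\ge1\}$ we have
\begin{equation}\label{eq:linear}
V/n\le(1+y)\alpha_R+S_y\qquad\text{for all }y>0 .
\end{equation}
To see this, let $\tau$ be the largest rejected statistic. Then $V=V(\tau)$ and $\Vnc(\tau)/m\le\{1+\Vnc(\tau)\}/(1+m)\le\alpha_R$, so \eqref{eq:linear} follows from \eqref{eq:S}. On this event we also have $\alpha_R>0$, because the p-values are positive. The sequences \eqref{eq:crit1} and \eqref{eq:crit2} are increasing in $k$, since $\alpha_k/u_k$ is.

\begin{proof}[Proof of Theorem~\ref{thm:assoc}]
Define
\[
\bar u=\frac{qR}n\vee\frac{8s}3,\qquad h=\sqrt{\frac{3s}{2\bar u}}\in(0,3/4].
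\]
If $R\ge1$, then $\alpha_R>0$ forces $\bar u=u_R$, and $\alpha_R=\bar u(1-4h/3)$. By \eqref{eq:linear},
\[
\frac{\FDP}q=\frac V{n\bar u}\le(1+y)\Big(1-\frac{4h}3\Big)+\frac{S_y}{\bar u}\qquad\text{for all }y>0 .
\]
This also holds if $R=0$, when $V=0$ and $h=3/4$. Integrate it against the density $2y/h^2$ on $(0,h)$. Since $2/(h^2\bar u)=4/(3s)$ is not random, we obtain
\begin{equation}\label{eq:mixture}
\frac{\FDP}q\le\Big(1+\frac{2h}3\Big)\Big(1-\frac{4h}3\Big)+\frac4{3s}\int_0^{3/4}y\,\ind{y\le h}\,S_y\,dy .
\end{equation}

Both $R$ and $S_y$ are bounded decreasing functions of the vector in condition (c). As $h$ is a decreasing function of $R$, the indicator $\ind{y\le h}$ is an increasing function of that vector. Association and Lemma~\ref{lem:S} give
\[
\EE[\ind{y\le h}\,S_y]\le\PP(y\le h)\,\EE S_y\le\PP(y\le h)\,\frac{s(1+y)^2}{2y}.
\]
Taking expectations in \eqref{eq:mixture} and using Fubini's theorem,
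\begin{align*}
\frac{\FDR}q&\le\EE\Big[\Big(1+\frac{2h}3\Big)\Big(1-\frac{4h}3\Big)+\frac23\int_0^h(1+y)^2\,dy\Big]\\
&=\EE\Big[1-\frac{2h}3-\frac{8h^2}9+\frac23\Big(h+h^2+\frac{h^3}3\Big)\Big]
=1-\frac29\,\EE[h^2(1-h)]\le1 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
We may assume $s<q/16$, since otherwise all critical values are zero. For integers $\ell\ge1$, put
\[
v_\ell=qe^{1-\ell},\qquad y_\ell=\sqrt{s\ell/v_\ell},\qquad z_\ell=\tfrac32\ell\,\mu(y_\ell),
\]
and let $\mathcal L=\{\ell:y_\ell\le1/4\}$. For $\ell\in\mathcal L$,
\begin{equation}\label{eq:mu}
\mu(y_\ell)\le\frac{25}{32}\cdot\frac s{y_\ell}=\frac{25}{32}\sqrt{\frac{sv_\ell}\ell}.
\end{equation}

Suppose that $R=k\ge1$. Write $u=u_k$, $\delta=\sqrt{s\log(en/k)/u}$ and $\ell=\lfloor\log(en/k)\rfloor$. Then $v_\ell/e<u\le v_\ell$ and $\alpha_k=u(1-4\delta)>0$. Hence $y_\ell\le\delta<1/4$ and $\ell\in\mathcal L$. By \eqref{eq:mu}, $z_\ell\le\frac{75}{64}\sqrt e\,\delta u\le2\delta u$. So \eqref{eq:linear} with $y=y_\ell$ gives
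\[
\frac{\FDP}q=\frac V{nu}\le(1+\delta)(1-4\delta)+2\delta+\frac{(S_{y_\ell}-z_\ell)^+}u\le1-\delta+\frac e{v_\ell}(S_{y_\ell}-z_\ell)^+ .
\]
Since $\delta\ge\sqrt{s/q}$, we conclude that
\[
\frac{\FDP}q\le1-\sqrt{\frac sq}+\sum_{\ell\in\mathcal L}\frac e{v_\ell}(S_{y_\ell}-z_\ell)^+ .
\]
The right side does not involve $k$ and is positive, so the inequality also holds when $R=0$. By Lemma~\ref{lem:S} and \eqref{eq:mu}, the expectation of the sum is at most
\[
\sum_{\ell\ge1}\frac{25e}{32}\sqrt{\frac s{v_\ell}}\,e^{-3\ell/2}=\frac{25\sqrt e}{32(e-1)}\sqrt{\frac sq}<\sqrt{\frac sq}.\qedhere
\]
\end{proof}

\section{Counter-examples}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}. In case (i) of Definition~\ref{def:local} we put $b=1$. In both cases, therefore,
\[
s/2\le b/n+b/m\le s .
\]

All statistics in our examples take values in $\{1,2,3\}$. A \emph{coin group} is a set of $b$ nulls, or of $b$ controls, that share one value chosen by a fair coin. The coins are independent, and all other nulls and controls are constant. Such a model is locally dependent with scale $s$, since each class can take one member from each group. If the non-null statistics are constant, the association condition holds as well.

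The atoms are only a convenience. Adding independent $U(0,1/2)$ noise to the statistics under investigation, and subtracting such noise from the controls, preserves the assumptions and all p-values.

A procedure that controls the FDR must have $\alpha_n<1$, since otherwise it rejects everything even when all hypotheses are null. A statistic equal to $3$ has p-value $1$ and is thus never rejected. We will also use the following fact: if at most $\lceil mx/n\rceil$ controls are less than or equal to $T_i$, where $x\ge0$, then
\begin{equation}\label{eq:round}
p_i\le x/n+2/m .
\end{equation}

\subsection{Necessity of the square-root correction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Write $u=u_K$, $\sigma=\sqrt{su}$ and $\Delta=\max_{K\le k\le3K}(u_k-\alpha_k)^+$. If the claim fails, there is a sequence of problems, FDR-controlling procedures and indices $K\le n/4$ along which $s/u\to0$ and $\Delta=o(\sigma)$. All limits below are taken along this sequence. Note that $s=o(\sigma)$, $\sigma=o(u)$ and $K\to\infty$.

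\textbf{Step 1.} We show that $\alpha_k<u_k+2s$ for every $k$. Put $x=\lfloor qk\rfloor+1\le k$. Give the value $1$ to $x$ nulls, $k-x$ non-nulls and $\lceil mx/n\rceil$ controls, and give the value $3$ to everything else. Average dominance holds. By \eqref{eq:round}, the $k$ smallest p-values are at most $u_k+2s$. If $\alpha_k\ge u_k+2s$, exactly these hypotheses are rejected and $\FDR=x/k>q$, a contradiction. Consequently,
\begin{equation}\label{eq:close}
\max_{K\le k\le3K}|\alpha_k-u_k|=o(\sigma).
\end{equation}

\textbf{Step 2.} We construct a model with $n_1=\lfloor2(1-q)K\rfloor$ non-nulls. Let $x=\lfloor n(u-\Delta-2s)\rfloor$ and $x'=\lceil mx/n\rceil$. Give the value $1$ to $x$ nulls, $K-x$ non-nulls and $x'$ controls. Give the value $2$ to the other non-nulls. Form
\[
M=\Big\lceil\frac{2\{n(2u+\sigma)-x\}}b\Big\rceil\quad\text{and}\quad M'=\Big\lceil\frac{2\{m(2u+\sigma+s)-x'\}}b\Big\rceil
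\]
coin groups of nulls and of controls, respectively, each taking the value $2$ or $3$. All remaining statistics equal $3$.

The construction is eventually possible. Indeed, $K-x\sim(1-q)K$, so $K-x\le n_1$, and
\[
x+bM+n_1\sim(2+q)K<3n/4,\qquad x'+bM'\sim3mu<3m/4 .
\]
Average dominance holds because $x/n\le x'/m$ and
\[
2u+\sigma\le\EE V(2)/n\le2u+\sigma+s\le\EE\Vnc(2)/m\le2u+\sigma+2s .
\]

\textbf{Step 3.} Define independent variables $A$ and $B$ by
\[
V(2)/n=2u+\sigma(1+A),\qquad\Vnc(2)/m=2u+\sigma(1+B).
\]
Their means tend to zero. Since $M\sim2nu/b\to\infty$ and $M'\sim2mu/b\to\infty$, we have $\mathrm{Var}(A)\sim b/(2ns)$ and $\mathrm{Var}(B)\sim b/(2ms)$. The sum of these two expressions lies in $[1/4,1/2]$. By the central limit theorem, along a subsequence $(A,B)$ converges in law to a pair $(A^*,B^*)$ of independent centred normal variables, not both degenerate.

By \eqref{eq:round}, the $K$ hypotheses with value $1$ have p-values at most $u-\Delta\le\alpha_K$, so they are always rejected. Let $E$ be the event that the hypotheses with value $2$ are rejected too. This happens exactly when their common p-value, which is $2u+\sigma(1+B)+O(s)$, is at most $\alpha_{R(2)}$. From $R(2)=n_1+V(2)$ we get
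\[
u_{R(2)}=2u+q\sigma(1+A)+O(s),
\]
and $R(2)/K\to2$ in probability. The law of $qA^*-B^*$ is continuous. Together with \eqref{eq:close}, this shows that $\mathbf 1_E-\ind{qA-B\ge1-q}\to0$ in probability.

Outside $E$, we have $\FDP-q=x/K-q=o(\sigma/u)$. On $E$,
\[
\frac u\sigma(\FDP-q)=\frac{V(2)/n-u_{R(2)}}{\sigma}\cdot\frac{qK}{R(2)}=\{(1-q)(1+A)+o(1)\}\frac{qK}{R(2)} .
\]
These variables are uniformly integrable, since $R(2)\ge K$ and $\EE A^2$ is bounded. Therefore
\[
\frac u\sigma(\FDR-q)\to\frac{q(1-q)}2\,\EE\big[(1+A^*)\,\ind{qA^*-B^*\ge1-q}\big].
\]
The indicator is increasing in $A^*$, so its covariance with $A^*$ is nonnegative. It also has positive expectation. The limit is thus positive, which contradicts FDR control.
\end{proof}

\subsection{Necessity of the logarithm without association}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Write $u=u_K$, $\sigma=\sqrt{su}$, $\ell=\log(en/K)$ and $\Delta=(u_K-\alpha_K)^+$. If the claim fails, there is a sequence of FDR-controlling procedures with $\alpha_n\ge q-C\sqrt s$ along which
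\[
\ell\to\infty,\qquad s\ell/u\to0,\qquad\Delta=o(\sigma\sqrt\ell).
\]
In particular, $u\to0$, and $s$, $\sigma$ and $\Delta$ are all $o(u)$.

\textbf{Step 1.} Take $n_0=\lfloor n(q-C\sqrt s-2s)\rfloor$ and $m_0=\lceil mn_0/n\rceil$. Put $w=u-\Delta-2s$ if $n\le m$, and $w=u+\sigma+s$ otherwise. Form $\lfloor2nw/b\rfloor$ coin groups among the nulls and $\lceil2mw/b\rceil$ coin groups among the first $m_0$ controls, each taking the value $1$ or $2$. This is eventually possible because $w\sim u\to0$. The other nulls, and the others among the first $m_0$ controls, equal $2$. The remaining controls equal $3$. Average dominance holds because $n_0/n\le m_0/m$ and
\[
w-s\le\EE V(1)/n\le w\le\EE\Vnc(1)/m\le w+s .
\]

Consider the event
\[
E=\{V(1)/n\ge u+\sigma\}\cap\{\Vnc(1)/m\le u-\Delta-s\}.
\]
Its two parts are independent. By the symmetry of the binomial law, one part has probability at least $1/2$: the second if $n\le m$, and the first otherwise.

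The other part concerns a variable $X\sim\mathrm{Bin}(M,1/2)$ multiplied by $b/(n\wedge m)$, where $M\sim2(n\wedge m)u/b$. Since $s/4\le b/(n\wedge m)\le s$, the number $M$ is of order $u/s$, and the scaled variable has standard deviation of order $\sigma$. The required deviation from its mean is at most $\sigma+\Delta+3s=o(\sigma\sqrt\ell)$. On the scale of $X$ this is $x\sqrt M$ with $x=o(\sqrt\ell)=o(\sqrt M)$. We use the standard consequence of Stirling's formula that
\[
\PP(X\ge M/2+x\sqrt M)\ge c_0e^{-C_0x^2},\qquad0\le x\le\sqrt M/8,
\]
with universal constants $c_0,C_0>0$. By symmetry the same bound holds for the lower tail. Hence $\PP(E)\ge e^{-o(\ell)}$. As $u=qe^{1-\ell}$, we obtain $\PP(E)/\sqrt u\to\infty$.

\textbf{Step 2.} We let the non-null statistics depend on $E$. On $E$, give the value $1$ to $\{K-V(1)\}^+$ of them and the value $3$ to the rest. There are enough non-nulls because $K=o(n)$. Now $K\vee V(1)$ hypotheses have value $1$, and their p-values are at most $u-\Delta\le\alpha_K$, so they are rejected. Any further rejection is a true null. Hence, eventually,
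\[
\FDP\ge\frac{V(1)}K\wedge1\ge q\Big(1+\frac\sigma u\Big)\qquad\text{on }E .
\]

Outside $E$, give the value $2$ to all non-nulls. By \eqref{eq:round}, all $n$ p-values are then at most $q-C\sqrt s\le\alpha_n$. Every hypothesis is rejected, and $\FDP=n_0/n\ge q-C\sqrt s-3s$.

Combining the two cases,
\[
\frac{\FDR-q}{\sqrt s}\ge\frac{q\,\PP(E)}{\sqrt u}-C-3\sqrt s\to\infty,
\]
which contradicts FDR control.
\end{proof}

\end{document}
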